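\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\calF}{\mathcal F}
\newcommand{\Robl}{\mathcal R_{\mathrm{obl}}}
\newcommand{\Rad}{\mathcal R_{\mathrm{ad}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\diag}{diag}
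\numberwithin{equation}{section}
\title{Optimal Projection-Free Online Matrix Learning\\ with One Matrix--Vector Product per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On the spectrahedron and the nuclear-norm ball, the motivating domains of projection-free online learning, a linear optimization call is itself a long sequence of matrix--vector products. We determine how many products optimal regret requires. For every fixed sequence of $n\times n$ loss matrices with spectra in $[0,1]$, one product per round is enough: Oja's rule with a random \emph{complex} step size has expected regret at most $\sqrt{T(1+\ln n)/2}$. This matches the minimax rate, and its asymptotic constant, for learners with unlimited computation. The algorithm stores one complex vector and multiplies it by the current loss matrix only. It also attains the small-loss bound of Matrix Hedge, which answers an open problem of Hazan, Kale, and Warmuth (2010). A block version solves rank-$k$ online PCA on arbitrary fixed data with $O(nk)$ memory and time per round. When the adversary observes past actions, the answer changes. In polynomially large dimension, $b$ products per round give minimax regret $\widetilde\Theta(\max\{\sqrt T,T/b^2\})$, and the lower bound holds for all randomized learners.
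\end{abstract}

\section{Introduction}\label{sec:intro}
Projection-free online learning seeks the regret of gradient methods without the cost of projecting. Its usual primitive is linear optimization over the feasible set, from which online Frank--Wolfe obtains $O(T^{3/4})$ regret \citep{hazan2012}. For an unknown set in high dimension, the value of this primitive is now understood. \citet{aggarwal2026} proves that $Q$ calls in total and $B$ per round give minimax regret of order $\max\{\sqrt T,T/(1+\min\{Q,BT\})^{1/4}\}$. \citet{weibel2026} show that the $T^{3/4}$ barrier persists for linear losses.

The sets that motivated the subject are known to the learner. The leading examples are the spectrahedron and the nuclear-norm ball, where projection needs a matrix decomposition and linear optimization needs an extreme eigenvector. That eigenvector is computed by repeated matrix--vector products, so a count of linear optimization calls hides a factor that grows with the horizon. Even for linear losses, the best previous product-based algorithms with $\widetilde O(\sqrt T)$ regret use about $T^{1/4}$ products per round, each with the sum of all past losses \citep{allenzhu2017,carmon2019}. \citet{hkw2010} asked whether optimal regret can be attained in $O(n^2)$ time per round, the time needed to read one loss matrix. To our knowledge, this question has remained open.

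We take the matrix--vector product as the oracle and impose a total budget $Q$ and a per-round budget $B$. Suppose that the usable number of products per round, $b=\min\{Q,BT\}/T$, is at least one. For linear losses on the $n\times n$ spectrahedron, the minimax regrets against oblivious and adaptive adversaries are
\begin{equation}\label{eq:intro}
 \Robl=\Theta\bigl(\min\{T,\sqrt{T\ln n}\}\bigr),
 \qquad
 \Rad=\widetilde\Theta\bigl(\max\{\sqrt T,\,T/b^2\}\bigr).
\end{equation}
The first identity holds in every dimension, and the second holds once $n$ exceeds a fixed polynomial in $bT$. A tilde hides powers of $\ln(nT)$. The first rate is attained at $b=1$ by the update
\begin{equation}\label{eq:intro-update}
 u_{t+1}\ \propto\ u_t-(1-\beta)L_tu_t,
 \qquad \beta=e^{-\eta(1+\ii\theta)/2},
\end{equation}
where $L_t$ is the current loss matrix and $\theta$ is a real random number drawn once.

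\paragraph{Technical novelty: a random phase replaces commutativity.}
For real $\beta$, \eqref{eq:intro-update} is Oja's rule. The unnormalized iterate shrinks whenever the learner incurs loss. A regret bound would therefore follow if the product of the update matrices had norm at least $|\beta|^{L^*}$, where $L^*$ is the best total loss. This is true for commuting losses. In general it amounts to a Golden--Thompson inequality with many factors, and that inequality has no direct extension beyond two. We regard the product as an analytic function of the step size. It is a contraction on a half-plane, and its derivative at the origin is proportional to the cumulative loss. The complex interpolation argument of \citet{sutter2017} then gives the missing bound on average over a vertical line of step sizes. The learner samples a point of that line. Its own loss is controlled through $|\beta|$ alone, so the phase costs nothing.

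\paragraph{Technical novelty: a cost for every new eigenvector.}
An adaptive adversary can penalize the span of past actions, which forces the learner to find a new approximate eigenvector in each round. We must show that this work cannot be shared between rounds. The compression of a Gaussian symmetric matrix to $N$ adaptive queries is close to the symmetric part of a strictly triangular contraction. A trace identity for the resolvent shows that such a matrix has $O(N\sqrt\varepsilon)$ eigenvalues above $1-\varepsilon$. Each of these eigenvectors thus costs $\Omega(\varepsilon^{-1/2})$ products, whatever the query rule.

\paragraph{Contributions.}
\begin{enumerate}
\item Theorem~\ref{thm:main} proves the Hedge guarantees for \eqref{eq:intro-update} and its rank-$k$ version. Corollary~\ref{cor:hkw} answers the question of \citet{hkw2010}, with regret measured in expectation on each fixed sequence. Corollaries~\ref{cor:pca} and~\ref{cor:nuclear} treat online PCA and the nuclear-norm ball.
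\item Theorem~\ref{thm:hp} gives a high-probability bound with polylogarithmically many products. Corollary~\ref{cor:convex} uses more copies to handle convex losses of linear measurements, including online collaborative filtering. Proposition~\ref{prop:refresh} gives regret bounds on all intervals and tolerates rounding errors.
\item Theorem~\ref{thm:adaptive} gives the tradeoff for adaptive losses. In particular, the $T^{1/4}$ products per round used by \citet{carmon2019} are necessary in that setting.
\end{enumerate}

\section{Related work}\label{sec:related}
\paragraph{Linear optimization budgets.}
The lower bounds of \citet{aggarwal2026}, \citet{sinha2026}, and \citet{weibel2026} charge the learner for discovering an unknown feasible set. Here the set is known, and the learner is charged for applying the loss matrices. We adopt the joint total and per-round accounting of \citet{aggarwal2026}.

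\paragraph{Online matrix learning.}
Matrix Hedge has optimal regret and computes a matrix exponential in each round \citep{tsuda2005,warmuth2006,arora2007}. \citet{warmuth2008} extend it to rank-$k$ PCA. The perturbed-leader method of \citet{garber2015} needs only an eigenvector, but its regret is polynomial in $n$. \citet{allenzhu2017} and \citet{carmon2019} remove this dependence by applying a function of the cumulative loss to a few random vectors. The rule of \citet{oja1982} is much cheaper. Its regret has been bounded for stochastic data \citep{allenzhu2017}, for a perturbed spiked model \citep{garber2019}, and for matrices with common eigenvectors \citep{garber2023}. The last result is the closest to Theorem~\ref{thm:main}, which removes the commutativity assumption. Table~\ref{tab:comparison} compares the guarantees.

\paragraph{Proof ingredients.}
Lemma~\ref{lem:phase}, including its density, is the scalar step behind the multivariate Golden--Thompson inequality of \citet{sutter2017}, which rests on \citet{hirschman1952}. \citet{garg2018} used an inequality of this kind to prove matrix concentration. Our use of it is algorithmic: the integration variable becomes the learner's step size. The scalar estimates and tuning come from the analysis of Hedge \citep{freund1997}, and Proposition~\ref{prop:refresh} is an analogue of fixed share \citep{herbster1998}. Conditioning a random matrix on adaptive products is standard in lower bounds for eigenvector computation \citep{simchowitz2018,braverman2020}. Lemma~\ref{lem:triangular} is a counting counterpart of the bound of \citet{haagerup1992} on the numerical radius of a nilpotent contraction.

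\begin{table}[tbp]
\centering\small
\caption{Linear losses on the $n\times n$ spectrahedron. The cumulative loss is $\Sigma_t=L_1+\dots+L_t$.}\label{tab:comparison}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work} & \textbf{Regret} & \textbf{Work per round} & \textbf{Matrix used}\\
\midrule
\multicolumn{4}{@{}l}{\textit{Previous upper bounds}}\\
\citet{warmuth2006} & $O(\sqrt{T\ln n})$ & Eigendecomposition & $\Sigma_t$\\
\citet{garber2015} & $\widetilde O(\sqrt{nT})$ & One eigenvector & Perturbed $\Sigma_t$\\
\citet{allenzhu2017} & $\widetilde O(\sqrt T)$ & $\widetilde O(T^{1/4})$ products & $\Sigma_t$\\
\citet{carmon2019} & $O(\sqrt{T\ln n})$ & $\widetilde O(T^{1/4})$ products & $\Sigma_t$\\
\midrule
\multicolumn{4}{@{}l}{\textit{This paper}}\\
Theorem~\ref{thm:main} (oblivious) & $\le\sqrt{T(1+\ln n)/2}$ & One product & $L_t$\\
Theorem~\ref{thm:adaptive} (adaptive) & $\widetilde\Theta(\max\{\sqrt T,T/b^2\})$ & $b$ products & Any combination\\
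\bottomrule
\end{tabular}
\end{table}

\section{Model and preliminaries}\label{sec:model}
\subsection{Online protocol and product access}
For $1\le k<n$, let
\[
 \calF_k=\{W\in\R^{n\times n}:\ W=W^\top,\ 0\preceq W\preceq I,\ \tr W=k\}.
\]
This is the convex hull of the rank-$k$ orthogonal projections, and $\calF_1$ is the spectrahedron. In round $t$, the learner selects $W_t\in\calF_k$, possibly in factored form. It then pays $\ell_t=\ip{L_t}{W_t}=\tr(L_tW_t)$, where $L_t$ is real symmetric and $0\preceq L_t\preceq I$. Write
\[
 L^*=\min_{W\in\calF_k}\sum_{t=1}^T\ip{L_t}{W},\qquad \Reg_T=\sum_{t=1}^T\ell_t-L^*.
\]

\begin{definition}[Product access]
After playing $W_t$, the learner may submit real coefficients $c_1,\dots,c_t$ and a vector $v\in\C^n$, and receive $\sum_{s\le t}c_sL_sv$. This counts as one product, and the learner has no other access to the losses. A $(Q,B)$-learner is a measurable function of a random seed and of the replies that, on every transcript, requests at most $Q$ products overall and at most $B$ in each round.
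\end{definition}
A product with a complex vector consists of two real products. Running times count arithmetic operations. We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, $M^*$ for the conjugate transpose of a matrix, and $\nnz$ for the number of nonzero entries. A standard complex Gaussian $g$ is circularly symmetric with $\E|g|^2=1$.

\subsection{Minimax regret and two classical facts}
An \emph{oblivious} adversary fixes all losses in advance. An \emph{adaptive} adversary chooses $L_t$ using $W_1,\dots,W_{t-1}$ and its own randomness. For $k=1$, let $\Robl$ and $\Rad$ be the corresponding minimax values of $\E\Reg_T$ over $(Q,B)$-learners. Throughout, $b=\min\{Q,BT\}/T$.

The first fact concerns $m\ge2$ experts with losses in $[0,1]$. Hedge has regret at most $\sqrt{(T/2)\ln m}$ on every sequence. On independent fair binary losses, every forecaster has expected regret $\Omega(\min\{T,\sqrt{T\ln m}\})$. The ratio of that regret to $\sqrt{(T/2)\ln m}$ tends to one as $T\to\infty$ and then $m\to\infty$; see \citet[Theorems~2.2 and~3.7]{cbl2006} and \citet{orabona2015}. Diagonal losses transfer these lower bounds to $\calF_1$ with $m=n$, whatever the budget.

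The second fact is Hirschman's form of the three-lines theorem \citep[Lemma~1.3.8]{grafakos2014}. If $F$ is entire and bounded on $0\le\re z\le1$, then for $0<x<1$,
\begin{equation}\label{eq:hirschman}
 \ln|F(x)|\le\frac{\sin\pi x}{2}\int_\R\left[
 \frac{\ln|F(\ii y)|}{\cosh\pi y-\cos\pi x}+
 \frac{\ln|F(1+\ii y)|}{\cosh\pi y+\cos\pi x}\right]dy.
\end{equation}

\section{Optimal regret with one product per round}\label{sec:main}
The role of the logarithm of the number of experts is played by
\begin{equation}\label{eq:kappa}
 \kappa_{n,k}=\sum_{i=1}^{k}\sum_{j=1}^{n-k}\frac1{i+j-1}.
\end{equation}
Clearly $\kappa_{n,k}=\kappa_{n,n-k}$. The inner sum is at most $1+\ln(n/i)$, so $\kappa_{n,1}\le1+\ln n$ and $\kappa_{n,k}\le k\ln(e^2n/k)$.

\begin{theorem}[Oblivious losses]\label{thm:main}
Let $1\le k<n$ and $\eta>0$. Algorithm~\ref{alg:oja} stores $O(nk)$ numbers and makes $k$ products per round, all with the current loss matrix. On every fixed loss sequence,
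\begin{equation}\label{eq:main}
 \E\sum_{t=1}^T\ell_t\le\frac{\eta L^*+\kappa_{n,k}}{1-e^{-\eta}},
 \qquad
 \E\Reg_T\le\frac{\kappa_{n,k}}\eta+\frac{\eta kT}8.
\end{equation}
The choice $\eta=\sqrt{8\kappa_{n,k}/(kT)}$ gives $\E\Reg_T\le\sqrt{kT\kappa_{n,k}/2}$. In particular, there is an absolute constant $c>0$ such that, whenever $b\ge1$,
\begin{equation}\label{eq:obl}
 c\min\{T,\sqrt{T\ln n}\}\le\Robl\le\sqrt{T(1+\ln n)/2}.
\end{equation}
\end{theorem}

\begin{remark}[Further computation does not help]
The upper bound in \eqref{eq:obl} has the same asymptotic constant as the lower bound for $n$ experts. That lower bound applies to learners that see every loss matrix in full.
\end{remark}

\subsection{Achievability: a power step with a random phase}
Let $\theta$ have the logistic density
\begin{equation}\label{eq:density}
 p(\theta)=\frac{\pi}{2(1+\cosh\pi\theta)}.
\end{equation}
It can be sampled as $\pi^{-1}\ln(s/(1-s))$ with $s$ uniform on $(0,1)$. Write $\orth$ for Gram--Schmidt orthonormalization of the columns of a matrix.

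\begin{algorithm}[htbp]
\caption{Oja's rule with a random phase}\label{alg:oja}
\KwIn{Rank $k$ and rate $\eta>0$}
Draw $\theta\sim p$; set $z\gets1+\ii\theta$ and $\beta\gets e^{-\eta z/2}$\;
Draw $Z\in\C^{n\times k}$ with independent standard complex Gaussian entries; $U_1\gets\orth(Z)$\;
\For{$t=1,\dots,T$}{
 Play $W_t=\re(U_tU_t^*)$ and request $L_tU_t$\;
 $U_{t+1}\gets\orth\bigl(U_t-(1-\beta)L_tU_t\bigr)$\;
}
\end{algorithm}

The real part is taken entrywise. Thus $W_t$ is the average of a rank-$k$ Hermitian projection and its complex conjugate, and it belongs to $\calF_k$. Since $L_t$ is real symmetric, $\ell_t=\tr(U_t^*L_tU_t)$.

Fix the losses. Choose $V\in\R^{n\times k}$ with orthonormal columns such that $VV^\top$ attains $L^*$. For $z\in\C$, define
\begin{equation}\label{eq:F}
 M_t(z)=I-(1-e^{-\eta z/2})L_t,\quad
 P(z)=M_T(z)\cdots M_1(z),\quad
 F(z)=\det\bigl(V^\top P(z)V\bigr).
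\end{equation}
The matrix $M_t(z)$ is normal. Its eigenvalues are $1-a+ae^{-\eta z/2}$, where $a\in[0,1]$ is an eigenvalue of $L_t$. Hence it is a contraction when $\re z\ge0$. It is invertible unless $e^{-\eta z/2}$ is a negative real number. That exception has probability zero in all our algorithms, and we discard it. The function $F$ is entire, and the product rule at $z=0$ gives
\begin{equation}\label{eq:Fprop}
 |F(z)|\le1\quad(\re z\ge0),\qquad F(0)=1,\qquad F'(0)=-\eta L^*/2.
\end{equation}
We first relate the learner's loss to $F$ at a single step size, and then average over the phase.

\begin{lemma}[Volume potential]\label{lem:volume}
Run Algorithm~\ref{alg:oja} with a fixed $z$ such that $x=\re z>0$ and every $M_t(z)$ is invertible. There is a random variable $\xi\ge0$, with mean $\kappa_{n,k}$ over the draw of $Z$, such that
\begin{equation}\label{eq:volume}
 \max\left\{(1-e^{-\eta x})\sum_t\ell_t,\ \
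 \eta x\sum_t\ell_t-\frac{\eta^2x^2kT}{8}\right\}
 \le-\ln|F(z)|^2+\xi.
\end{equation}
\end{lemma}
\begin{proof}
Suppress $z$ and put $\Delta=\det(U_1^*P^*PU_1)$. We bound $\Delta$ from both sides.

Write $M_tU_t=U_{t+1}R_t$ with $R_t\in\C^{k\times k}$. Then $PU_1=U_{T+1}R_T\cdots R_1$, so
\[
 \Delta=\prod_t|\det R_t|^2=\prod_t\det(U_t^*M_t^*M_tU_t).
\]
Convexity of the squared modulus gives $|1-a+a\beta|^2\le1-a+ae^{-\eta x}$ for $a\in[0,1]$. Therefore
\begin{equation}\label{eq:contract}
 M_t^*M_t\preceq I-(1-e^{-\eta x})L_t.
\end{equation}
Let $a_{t,1},\dots,a_{t,k}\in[0,1]$ be the eigenvalues of $U_t^*L_tU_t$, whose sum is $\ell_t$. The determinant is monotone on positive semidefinite matrices, so
\[
 \ln\Delta\le\sum_{t,j}\ln(1-a_{t,j}+a_{t,j}e^{-\eta x}).
\]
Each summand is at most $-(1-e^{-\eta x})a_{t,j}$. By Hoeffding's lemma it is also at most $-\eta xa_{t,j}+\eta^2x^2/8$. The left side of \eqref{eq:volume} is thus at most $-\ln\Delta$.

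For the other direction, factor $P^*V=YR$, where $Y$ has $k$ orthonormal columns. The matrix $Y$ does not depend on $Z$. Since $Y^*V$ is a contraction, $|F(z)|=|\det R|\,|\det(Y^*V)|\le|\det R|$. Since $VV^\top\preceq I$,
\[
 \Delta\ge|\det(V^\top PU_1)|^2=|\det R|^2\,|\det(Y^*U_1)|^2
 \ge|F(z)|^2\,|\det(Y^*U_1)|^2.
\]
This proves \eqref{eq:volume} with $\xi=-\ln|\det(Y^*U_1)|^2\ge0$.

To find the mean, let $Z_0=Y^*Z$, which is a standard complex Gaussian $k\times k$ matrix. Then $\xi=\ln\det(Z^*Z)-\ln\det(Z_0^*Z_0)$. By Gram--Schmidt, the Gram determinant of an $r\times k$ standard complex Gaussian matrix is a product of unit-scale Gamma variables of shapes $r,r-1,\dots,r-k+1$. The expected logarithm of such a variable increases by $1/s$ when its shape increases from $s$ to $s+1$. Pairing shape $i$ with shape $i+n-k$, for $i=1,\dots,k$, gives $\E\xi=\kappa_{n,k}$.
\end{proof}

\begin{lemma}[Averaging over the phase]\label{lem:phase}
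Let $F$ be entire, with $F(0)=1$ and $|F(z)|\le1$ for $\re z\ge0$. If $\theta\sim p$, then
\[
 \E\ln|F(1+\ii\theta)|\ge\re F'(0).
\]
\end{lemma}
\begin{proof}
Both logarithms in the integral in \eqref{eq:hirschman} are nonpositive. We may therefore drop the first term and enlarge the second denominator to $\cosh\pi y+1$. This gives
\[
 \ln|F(x)|\le\frac{\sin\pi x}{\pi}\,\E\ln|F(1+\ii\theta)|\qquad(0<x<1).
\]
The left side equals $x\re F'(0)+O(x^2)$. Divide by $x$ and let $x\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The losses are fixed, so the function $F$ does not depend on $\theta$ or $Z$. By \eqref{eq:Fprop} and Lemma~\ref{lem:phase}, $-\E\ln|F(1+\ii\theta)|^2\le\eta L^*$. Apply Lemma~\ref{lem:volume} with $x=1$ and average, first over $Z$ and then over $\theta$. Both expressions on the left of \eqref{eq:volume} have mean at most $\eta L^*+\kappa_{n,k}$, which is \eqref{eq:main}. For $k=1$ the algorithm makes one product per round, so it respects both budgets when $b\ge1$. The lower bound in \eqref{eq:obl} is the bound for experts from Section~\ref{sec:model}.
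\end{proof}

\subsection{Consequences for variance minimization, PCA, and the nuclear norm}
\citet{hkw2010} ask for regret $O(\sqrt{\widehat L\ln n}+\ln n)$ on $\calF_1$ in $O(n^2)$ time per round, given a bound $\widehat L\ge L^*$. This is the case $k=1$ below.

\begin{corollary}[Variance minimization in input time]\label{cor:hkw}
Given $\widehat L>0$, set $\eta=\ln\bigl(1+\sqrt{2\kappa_{n,k}/\widehat L}\bigr)$. On every fixed sequence with $L^*\le\widehat L$,
\begin{equation}\label{eq:small-loss}
 \E\Reg_T\le\sqrt{2\widehat L\kappa_{n,k}}+\kappa_{n,k}.
\end{equation}
For $k=1$, round $t$ takes $O(n+\nnz(L_t))$ time. The bound for $k=1$ also holds if every action must have the form $ww^\top$ for a real unit vector $w$.
\end{corollary}
\begin{proof}
Let $s=e^\eta-1$. From $\eta\le\sinh\eta$ we get $\eta/(1-e^{-\eta})\le1+s/2$. Also $1/(1-e^{-\eta})=1+1/s$. The first bound in \eqref{eq:main} gives regret at most $s\widehat L/2+\kappa_{n,k}(1+1/s)$, which is \eqref{eq:small-loss}. For $k=1$, write $U_t=v+\ii v'$ with $v,v'$ real, so that $W_t=vv^\top+v'v'^\top$. Take $w=v/\norm v$ with probability $\norm v^2$ and $w=v'/\norm{v'}$ otherwise. Then $\E[ww^\top\mid W_t]=W_t$.
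\end{proof}

In rank-$k$ online PCA, the learner selects $X_t\in\calF_k$, receives $x_t\in\R^n$ with $\norm{x_t}\le1$, and pays $x_t^\top(I-X_t)x_t$. For a projection $X_t$, this is the squared reconstruction error.

\begin{corollary}[Online PCA with linear memory]\label{cor:pca}
There is an algorithm using $O(nk)$ memory and $O(nk)$ time per round whose expected regret is at most $\sqrt{2\widehat L\kappa_{n,k}}+\kappa_{n,k}$ on every fixed data sequence with optimal total error at most $\widehat L$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:hkw} with rank $n-k$ and $L_t=x_tx_t^\top$, and play $X_t=I-W_t$. In place of $U_t$, store an orthonormal basis $N_t\in\C^{n\times k}$ of the orthogonal complement of its range. Then $X_t=\re(N_tN_t^*)$, and $N_1$ spans a uniformly random subspace. When a subspace is mapped by $M_t$, its complement is mapped by
\[
 (M_t^*)^{-1}=I+\frac{1-\bar\beta}{1-(1-\bar\beta)\norm{x_t}^2}\,x_tx_t^\top.
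\]
The Gram matrix of $(M_t^*)^{-1}N_t$ is the identity plus a real multiple of $yy^*$, where $y=N_t^*x_t$. Its inverse square root has the same form. Both the update and the orthonormalization therefore cost $O(nk)$.
\end{proof}
This recovers the rate of \citet{warmuth2008}. If a real rank-$k$ projection is required, their decomposition samples one with mean $X_t$. Because $X_t$ has rank at most $2k$, the extra time is $O(nk^2)$.

\begin{corollary}[Nuclear-norm ball]\label{cor:nuclear}
Consider fixed linear losses $\ip{G_t}{X}$, with $\norm{G_t}\le1$, on the unit nuclear-norm ball of $\R^{n_1\times n_2}$. Let $n=n_1+n_2$. Expected regret at most $\sqrt{2T(1+\ln n)}$ is attained with $O(n)$ memory and $O(1+\nnz(G_t))$ time per round. Any entry of the current action can be computed in constant time.
\end{corollary}
\begin{proof}
Map $W\in\calF_1$ to $X=2W_{12}$, twice its upper right $n_1\times n_2$ block. For a unit vector $w=(v,v')$, the image of $ww^\top$ is $2vv'^\top$. These images have nuclear norm at most one and include every extreme point of the ball, so the map is onto the ball. Put
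\[
 \widetilde G_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix},
 \qquad L_t=\tfrac12(I+\widetilde G_t).
\]
Then $0\preceq L_t\preceq I$ and $\ip{L_t}{W}=\frac12+\frac12\ip{G_t}{X}$, so the regret is twice that on $\calF_1$. Up to a nonzero scalar, $M_t$ equals $I+\frac{\beta-1}{\beta+1}\widetilde G_t$. Store the unnormalized iterate and its squared norm. An update changes at most $2\nnz(G_t)$ coordinates.
\end{proof}

\section{High probability, convex losses, and inexact updates}\label{sec:robust}
The same phase is used in every round, so Theorem~\ref{thm:main} does not imply that regret concentrates. We obtain a high-probability bound from several copies. Throughout this section $k=1$ and $\kappa=\kappa_{n,1}$.

\begin{theorem}[High-probability regret]\label{thm:hp}
Let $\eta=\sqrt{8(1+\kappa)/T}$ and $R=\lceil\ln(5\eta T+10)\rceil$. Run $m$ independent copies of Algorithm~\ref{alg:oja}, each with its own $z$ drawn uniformly from
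\[
 \Omega=\{x+\ii y:\ 1\le x\le2,\ |y|\le R\},
\]
and average their actions with Hedge weights. This uses $m$ products per round. On every fixed sequence, with probability at least $1-e^{-m/(82R^2)}$,
\begin{equation}\label{eq:hp}
 \Reg_T\le\sqrt{2(1+\kappa)T}+\sqrt{(T/2)\ln m}.
\end{equation}
\end{theorem}

\subsection{The area of the good step sizes}
\begin{lemma}[Many step sizes are good]\label{lem:area}
The inequality $-\ln|F(z)|^2\le(\eta L^*+2)\re z$ holds on at least a $1/(41R^2)$ fraction of $\Omega$.
\end{lemma}
\begin{proof}
Let $\Phi(z)=F(z)^2\exp\bigl((\eta L^*+2)z-\sin z\bigr)$ and $\psi=\ln|\Phi|$. For $z=x+\ii y$ with $0\le x\le2$, \eqref{eq:Fprop} and $L^*\le T$ give
\begin{equation}\label{eq:psi}
 \psi(z)=\ln|F(z)|^2+(\eta L^*+2)x-\sin x\cosh y
 \le2\eta T+4-\sin x\cosh y.
\end{equation}
For $1\le x\le2$ we have $\sin x\cosh y\ge0.4e^{|y|}$. A point of this strip with $\psi(z)>0$ therefore lies in $\Omega$ and satisfies the required inequality. It remains to bound the area of such points.

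Put $S(x)=\sup_y\psi(x+\ii y)$. The function $\Phi$ is bounded on $0\le\re z\le2$, so $S$ is convex on $[0,2]$ by Hadamard's three-lines theorem. Moreover $S(0)=0$, $\Phi(0)=1$, and $\Phi'(0)=1$. Hence $S(x)/x$ is nondecreasing and at least one. In particular, $S$ is increasing and
\[
 1\le S(1)\le S(2)\le2\eta T+4.
\]

Divide $[1,2]$ into $4R$ equal intervals. The function $S$ more than doubles across at most $\log_2(2\eta T+4)\le2R$ of them. Take any other interval, with midpoint $x_0$. By \eqref{eq:psi}, the supremum $S(x_0)$ is attained at some point $z_0$. On the disk of radius $1/(8R)$ about $z_0$, we have $\psi\le2S(x_0)$. Since $\psi$ is subharmonic, its mean over this disk is at least $S(x_0)>0$. Thus $\psi>0$ on at least half of the disk.

There are at least $2R$ such disks, with disjoint interiors. Together they contribute area at least $\pi/(64R)$. The area of $\Omega$ is $2R$, and $\pi/128>1/41$.
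\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Given $z$, Markov's inequality shows that $\xi\le2\kappa$ with probability at least $1/2$. With probability at least $1/(82R^2)$, a copy satisfies both this bound and the inequality of Lemma~\ref{lem:area}. By \eqref{eq:volume}, its regret is then at most
\[
 \frac{2x+2\kappa}{\eta x}+\frac{\eta xT}8
 \le\frac{2(1+\kappa)}\eta+\frac{\eta T}4=\sqrt{2(1+\kappa)T}.
\]
The probability that no copy is of this kind is at most $e^{-m/(82R^2)}$. The loss of each copy is available from its product, and Hedge adds at most $\sqrt{(T/2)\ln m}$.
\end{proof}

\subsection{Convex losses of linear measurements}
The failure probability in Theorem~\ref{thm:hp} is exponentially small in $m$, whereas the regret depends only on $\ln m$. This permits a union bound over gradient sequences.

\begin{corollary}[Convex losses and collaborative filtering]\label{cor:convex}
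Let $n=n_1+n_2$. For each $t$, fix a set $\mathcal A_t$ of at most $J$ matrices in $\R^{n_1\times n_2}$, each of operator norm at most one. Consider losses $f_t(\ip{A_t}{X})$ on the unit nuclear-norm ball, where $A_t\in\mathcal A_t$ and $f_t:\R\to\R$ is convex and $1$-Lipschitz. Both are revealed after the action and may depend arbitrarily on the learner's seed. For $0<\delta<1$, let
\[
 m=\bigl\lceil82R^2\bigl(T\ln(3JT)+\ln(1/\delta)\bigr)\bigr\rceil.
\]
Regret $O(\sqrt{T\ln(nm)})$ is attained with probability at least $1-\delta$. The algorithm uses $O(m(1+\nnz(A_t)))$ time per round, and $O(nm)$ memory and initialization time.
\end{corollary}
\begin{proof}
Round a subgradient of $f_t$ at $\ip{A_t}{X_t}$ to the nearest multiple $c_t$ of $1/T$. Pass $G_t=c_tA_t$ to the algorithm of Theorem~\ref{thm:hp}, using the reduction and sparse updates of Corollary~\ref{cor:nuclear}. There are at most $(3JT)^T$ possible sequences $(G_t)$. With probability at least $1-\delta$, the seed satisfies \eqref{eq:hp} for all of them, and hence for the realized one. Since $|\ip{A_t}{X}|\le1$ on the ball, convexity bounds the regret by twice the right side of \eqref{eq:hp}, plus one for rounding.
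\end{proof}
In online collaborative filtering, the application studied by \citet{hazan2012}, $A_t$ selects one entry and $J=n_1n_2$. The corollary gives $\widetilde O(\sqrt T)$ regret in $\widetilde O(T)$ time per round. Up to logarithms, this is the cost of a single product with a cumulative gradient having $T$ nonzero entries.

\subsection{Intervals and rounding errors}
A small amount of fresh noise removes the need for exact arithmetic and gives a guarantee on every interval. Draw $\beta$ as in Algorithm~\ref{alg:oja}, with any $\eta>0$. Let $\sigma=(nT)^{-1/2}$, and let $g_0,g_1,\ldots$ be independent standard complex Gaussian vectors. Starting from $y_0=\sigma g_0$, set
\begin{equation}\label{eq:refresh}
 u_t=\frac{y_{t-1}}{\norm{y_{t-1}}},\qquad W_t=\re(u_tu_t^*),\qquad
 y_t=M_tu_t+e_t+\sigma g_t.
\end{equation}
The error $e_t$ may depend on everything that precedes $g_t$. It can thus absorb the rounding of $\beta$, of $u_t$, and of the product.

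\begin{proposition}[Inexact updates]\label{prop:refresh}
Suppose $\norm{e_t}\le\sigma/T^2$ for all $t$. For every fixed loss sequence and every interval $I$ of rounds, with optimal loss $L_I^*$,
\[
 \E\sum_{t\in I}\ell_t\le\frac{\eta L_I^*+\ln(nT)+3}{1-e^{-\eta}}+1.
\]
\end{proposition}
\begin{proof}
By Pinsker's inequality, the shift $e_t$ changes the conditional law of $y_t$ by at most $\norm{e_t}/\sigma\le T^{-2}$ in total variation. The process can thus be coupled to the error-free process with failure probability at most $1/T$. This accounts for the final term, and we now take $e_t=0$.

For $\alpha\in\C$ and $a\in\C^n\setminus\{0\}$, averaging over the phase of $g_t$ with Jensen's formula gives
\begin{equation}\label{eq:jensen}
 \E\ln|\alpha+\sigma a^*g_t|^2
 =\E\ln\max\{|\alpha|^2,\sigma^2|a^*g_t|^2\}
 \ge\max\{\ln|\alpha|^2,\ \ln(\sigma^2\norm a^2)-1\}.
\end{equation}
Let $I=\{r,\dots,s\}$ and let $v$ be an optimal real unit vector on $I$. Define $a_t^*=v^\top M_s\cdots M_t$, with $a_{s+1}=v$, and put $\varphi_t=\E[\ln|a_t^*u_t|^2\mid\theta]$. By \eqref{eq:contract} and $\ln x\le x-1$,
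\[
 \E[\ln\norm{y_t}^2\mid\theta]\le-(1-e^{-\eta})\E[\ell_t\mid\theta]+1/T,
\]
which also holds for $t=0$ with $\ell_0=0$. For $t\in I$ we have $a_{t+1}^*y_t=a_t^*u_t+\sigma a_{t+1}^*g_t$. The first bound in \eqref{eq:jensen} therefore gives
\[
 \varphi_{t+1}\ge\varphi_t+(1-e^{-\eta})\E[\ell_t\mid\theta]-1/T.
\]
The second bound, applied to $a_r^*y_{r-1}$, gives $\varphi_r\ge\ln\norm{a_r}^2-\ln(nT)-2$. Also $\varphi_{s+1}\le0$. Finally, $\norm{a_r}\ge|v^\top M_s\cdots M_rv|$, so Lemma~\ref{lem:phase}, applied to the losses in $I$, gives $\E\ln\norm{a_r}^2\ge-\eta L_I^*$. Sum over $t\in I$ and average over $\theta$.
\end{proof}

\section{Joint budgets with adaptive losses}\label{sec:adaptive}
Algorithm~\ref{alg:oja} reuses its initial randomness, which an adversary can infer from its actions. The next theorem shows that, in high dimension, no learner with a bounded number of products per round withstands such an adversary.

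\begin{theorem}[Adaptive losses]\label{thm:adaptive}
There are absolute constants $c,C>0$ with the following property. If $b=\min\{Q,BT\}/T\ge1$ and $n\ge C(bT)^8$, then
\begin{equation}\label{eq:adaptive}
 c\max\{\sqrt T,T/b^2\}\le\Rad\le C\ln^5(nT)\max\{\sqrt T,T/b^2\}.
\end{equation}
\end{theorem}
The upper bound follows by restarting the algorithm of \citet{carmon2019}. The new part is the lower bound.

\subsection{Lower bound: triangular compressions and recurring eigenvector cost}
\begin{lemma}[Few eigenvalues near the edge]\label{lem:triangular}
Let $K\in\R^{N\times N}$ be strictly lower triangular with $\norm K\le1$, and let $0<\tau<1$. At most $4\tau N$ eigenvalues of $(K+K^\top)/2$ are at least $1-\tau^2/2$.
\end{lemma}
\begin{proof}
Let $M=I-(1-\tau)K$, and let $S$ be the symmetric part of $M^{-1}$. The matrix $M^{-1}$ is triangular with unit diagonal, so $\tr S=N$. For every $x$,
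\[
 \ip{Mx}{SMx}=\ip{Mx}{x}\ge\tau\norm x^2,
\]
so $S$ is positive definite. Let $E$ be the span of the eigenvectors being counted. For $x\in E$,
\[
 \norm{x-Kx}^2\le2\norm x^2-2\ip{x}{Kx}\le\tau^2\norm x^2,
\]
and hence $\norm{Mx}\le2\tau\norm x$. On the subspace $ME$, the Rayleigh quotient of $S$ is therefore at least $1/(4\tau)$. This gives $N=\tr S\ge\dim E/(4\tau)$.
\end{proof}

Let $A=(\Gamma+\Gamma^\top)/\sqrt{8n}$, where $\Gamma\in\R^{n\times n}$ has independent standard normal entries. This is the Gaussian orthogonal ensemble with limiting spectrum $[-1,1]$. Write $\lambda_j(A)$ for its $j$th largest eigenvalue. We use the following consequence of eigenvalue rigidity \citep[Theorem~2.2]{erdos2012}. For all sufficiently large $n$, with probability at least $1-1/n$,
\begin{equation}\label{eq:rigidity}
 \norm A\le2\qquad\text{and}\qquad
 \lambda_j(A)\ge1-n^{-1/4}\quad\text{for all }j\le\sqrt n.
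\end{equation}
Indeed, the classical locations of these eigenvalues are $1-O(n^{-1/3})$, and rigidity bounds the deviations of all eigenvalues by $n^{-2/3+o(1)}$.

\begin{lemma}[Adaptive compressions]\label{lem:compression}
Let $N<n$, and let $O=[q_1,\dots,q_N]$ have real orthonormal columns. Suppose that each $q_i$ is a function of $Aq_1,\dots,Aq_{i-1}$ and of a seed independent of $A$. For every $\varepsilon>0$, with probability at least $1-192N^2/(n\varepsilon^2)$, there is a strictly lower triangular $K$ such that
\begin{equation}\label{eq:compression}
 \norm K\le1,\qquad\bigl\|O^\top AO-(K+K^\top)/2\bigr\|\le\varepsilon/4.
\end{equation}
\end{lemma}
\begin{proof}
Let $P_i$ project onto the orthogonal complement of $q_1,\dots,q_i$. Given the seed and the first $i-1$ replies, the compression of $A$ to the range of $P_{i-1}$ is again a Gaussian orthogonal ensemble with the same entry variances. This follows by induction: rotate $q_i$ to the first basis vector of that range, and use the independence of the first column from the remaining block. Under the same conditioning,
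\[
 d_i=q_i^\top Aq_i\sim\mathcal N\bigl(0,\tfrac1{2n}\bigr),\qquad
 h_i=2P_iAq_i\sim\mathcal N\bigl(0,\tfrac1nP_i\bigr).
\]
Thus $\norm{h_i}^2$ has mean $1-i/n$ and variance at most $2/n$. For $i<j$, conditioning on the first $j-1$ replies gives $\E\ip{h_i}{h_j}^2\le1/n$. With $H=[h_1,\dots,h_N]$ and $D=\diag(1-i/n)\preceq I$, it follows that
\[
 \E\Bigl[\norm{H^\top H-D}_F^2+\sum_id_i^2\Bigr]\le\frac{3N^2}n.
\]
By Markov's inequality, the bracket is at most $(\varepsilon/8)^2$ with the stated probability. In that case $\norm H\le1+\varepsilon/8$ and $|d_i|\le\varepsilon/8$ for all $i$. The matrix $K_1=O^\top H$ is strictly lower triangular, and
\[
 O^\top AO=(K_1+K_1^\top)/2+\diag(d_i).
\]
Take $K=K_1/\max\{1,\norm{K_1}\}$, which is within $\varepsilon/8$ of $K_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The $\sqrt T$ lower bound follows from \eqref{eq:obl}. For the other term, fix a learner and set
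\[
 N=2bT+T\le3bT,\qquad\tau=\frac{T}{16N},\qquad\varepsilon=\frac{\tau^2}{32}.
\]

\medskip\noindent\textbf{Construction.}
The adversary draws $A$ before play. After each round, it samples a unit eigenvector $w_t$ of $W_t$, using the eigenvalues as probabilities. Let $\Pi_t$ project onto the span of $w_1,\dots,w_{t-1}$. The loss is
\begin{equation}\label{eq:hard-loss}
 L_t=\tfrac15(2I-A+\Pi_t).
\end{equation}
If $\norm A\le2$, then $0\preceq L_t\preceq I$. Otherwise the adversary uses zero losses throughout. Since $\E\ell_t=\E[w_t^\top L_tw_t]$, we may evaluate the learner at the vectors $w_t$. Under \eqref{eq:hard-loss}, their losses are $(2-\rho_t)/5$, where
\[
 \rho_t=w_t^\top Aw_t-\norm{\Pi_tw_t}^2.
\]

\medskip\noindent\textbf{The queried subspace.}
For the analysis, run the learner against \eqref{eq:hard-loss} for every value of $A$. This agrees with the actual game when $\norm A\le2$. Include the adversary's sampling randomness in the seed. List, in order of appearance, the vectors $w_t$ and the real and imaginary parts of all query vectors. The list has at most $N$ members. The whole transcript before any member is determined by the seed and the products of $A$ with earlier members. Orthonormalize the list, omitting dependent vectors, and pad it to length $N$. The resulting matrix $O$ satisfies the hypothesis of Lemma~\ref{lem:compression}, and its range contains every $w_t$.

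We have $\varepsilon\ge1/(8192N^2)$ and $n\ge C(N/3)^8$. For $C$ large enough, it follows that $T\le\sqrt n$, that $n^{-1/4}\le\varepsilon/8$, and that \eqref{eq:rigidity} and \eqref{eq:compression} both hold with probability at least $1-\varepsilon/80$. Work on this event, and put $A_0=(K+K^\top)/2\preceq I$.

\medskip\noindent\textbf{Counting successful rounds.}
The vector $x_t=O^\top w_t$ has unit norm. By \eqref{eq:compression}, $\rho_t\le1+\varepsilon/4$ in every round. Call a round successful if $\rho_t\ge1-\varepsilon$. In such a round,
\begin{equation}\label{eq:success}
 x_t^\top(I-A_0)x_t+\norm{\Pi_tw_t}^2\le2\varepsilon,
\end{equation}
and both terms are nonnegative. Suppose that there are $s\ge1$ successful rounds. Let $X$ have their vectors $x_t$ as columns, in order, and let $\gamma_1\ge\dots\ge\gamma_s$ be the eigenvalues of $X^\top X$.

Each column has squared distance at least $1-2\varepsilon$ from the span of its predecessors. Hence $\prod_i\gamma_i\ge(1-2\varepsilon)^s\ge e^{-4\varepsilon s}$. Since also $\sum_i\gamma_i=s$,
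\[
 \sum_i(\gamma_i-1-\ln\gamma_i)\le4\varepsilon s.
\]
Every summand is nonnegative, and it exceeds $1/6$ when $\gamma_i<1/2$. As $24\varepsilon\le1/4$, at least $3s/4$ of the $\gamma_i$ are at least $1/2$.

Let $E$ be the span of the eigenvectors of $A_0$ with eigenvalue at least $1-16\varepsilon=1-\tau^2/2$, and let $P_E$ be its projection. Then $I-A_0\succeq16\varepsilon(I-P_E)$, so \eqref{eq:success} gives $\norm{X-P_EX}_F^2\le s/8$. By the Eckart--Young theorem, $\sum_{i>\dim E}\gamma_i\le s/8$. If $\dim E<s/2$, this sum would contain more than $s/4$ terms of size at least $1/2$, which is impossible. Lemma~\ref{lem:triangular} now yields
\[
 s\le2\dim E\le8\tau N=T/2.
\]
The bound $s\le T/2$ is trivial if no round is successful. In all cases,
\[
 \sum_t\rho_t\le\frac T2\Bigl(1+\frac\varepsilon4\Bigr)+\frac T2(1-\varepsilon)
 =T\Bigl(1-\frac{3\varepsilon}8\Bigr).
\]

\medskip\noindent\textbf{One comparator for all rounds.}
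The span of the top $T$ eigenvectors of $A$ contains a unit vector $v$ orthogonal to $w_1,\dots,w_{T-1}$. It satisfies $\Pi_tv=0$ for every $t$, and $v^\top Av\ge1-\varepsilon/8$ by \eqref{eq:rigidity}. The regret of the vectors $w_t$ is thus at least $\varepsilon T/20$ on the good event. In the actual game it is always at least $-T$. Therefore
\[
 \E\Reg_T\ge\frac{\varepsilon T}{20}-2T\cdot\frac{\varepsilon}{80}
 =\frac{\varepsilon T}{40}\ge\frac{T}{3\cdot10^6\,b^2}.
\]

\medskip\noindent\textbf{The upper bound.}
Let $\Lambda=\ln(nT)$. For any horizon $T_0\le T$, the Lanczos implementation of \citet{carmon2019} has expected regret $O(\sqrt{T_0\Lambda})$ against an adversary that sees past actions. It uses at most $C_1T_0^{1/4}\Lambda^2$ products with the cumulative loss per round, where $C_1$ is an absolute constant. Set
\[
 T_0=\min\bigl\{T,\lfloor(b/(C_1\Lambda^2))^4\rfloor\bigr\}.
\]
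If $T_0=0$, the trivial bound $T$ is at most $C_1^2\Lambda^4T/b^2$. Otherwise restart their algorithm every $T_0$ rounds. It makes at most $b$ products per round, so both budgets hold. Its expected regret is $O(T\sqrt{\Lambda/T_0})=O(\sqrt{T\Lambda}+\Lambda^{9/2}T/b^2)$.
\end{proof}

\subsection{Product requirements}
\begin{corollary}[Budgets for a target regret]\label{cor:target}
Assume the hypotheses of Theorem~\ref{thm:adaptive}, and let $1/2\le\alpha<1$. Regret $O(T^\alpha)$ against adaptive losses requires $b=\Omega(T^{(1-\alpha)/2})$, and this order suffices for regret $\widetilde O(T^\alpha)$. The same budget is necessary for a deterministic learner against oblivious losses.
\end{corollary}
\begin{proof}
The first claim is a rearrangement of \eqref{eq:adaptive}. Against a deterministic learner, the losses in the lower bound depend only on the adversary's randomness. Some realization is a fixed sequence on which the regret is at least its expectation.
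\end{proof}
At $\alpha=1/2$, the required scales are $B=\Omega(T^{1/4})$ and $Q=\Omega(T^{5/4})$. A randomized learner facing a fixed sequence needs only $B=1$ and $Q=T$.

\section{Conclusion}
For fixed linear losses on the spectrahedron, optimal regret requires neither a projection nor an eigenvector computation. One power step per round suffices when its step size has a random complex phase, and the same step solves online PCA and linear optimization over the nuclear-norm ball. An adaptive adversary can force the cost of an eigenvector to recur, which gives the rate $\max\{\sqrt T,T/b^2\}$ up to logarithms. For nonlinear losses, Corollary~\ref{cor:convex} uses about $T$ copies of the update. We have not determined the optimal number of products in that case.

\begin{thebibliography}{99}\small
\bibitem[Aggarwal(2026)]{aggarwal2026} V.~Aggarwal. Sharp oracle--regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
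\bibitem[Allen-Zhu and Li(2017)]{allenzhu2017} Z.~Allen-Zhu and Y.~Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. \emph{ICML}, 2017.
\bibitem[Arora and Kale(2007)]{arora2007} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.
\bibitem[Braverman et~al.(2020)]{braverman2020} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[Carmon et~al.(2019)]{carmon2019} Y.~Carmon, J.~C. Duchi, A.~Sidford, and K.~Tian. A rank-1 sketch for matrix multiplicative weights. \emph{COLT}, 2019.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Erd\H{o}s et~al.(2012)]{erdos2012} L.~Erd\H{o}s, H.-T. Yau, and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Advances in Mathematics}, 229, 2012.
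\bibitem[Freund and Schapire(1997)]{freund1997} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.
\bibitem[Garber(2019)]{garber2019} D.~Garber. On the regret minimization of nonconvex online gradient ascent for online PCA. \emph{COLT}, 2019.
\bibitem[Garber(2023)]{garber2023} D.~Garber. From Oja's algorithm to the multiplicative weights update method with applications. arXiv preprint, 2023.
\bibitem[Garber et~al.(2015)]{garber2015} D.~Garber, E.~Hazan, and T.~Ma. Online learning of eigenvectors. \emph{ICML}, 2015.
\bibitem[Garg et~al.(2018)]{garg2018} A.~Garg, Y.~T. Lee, Z.~Song, and N.~Srivastava. A matrix expander Chernoff bound. \emph{STOC}, 2018.
\bibitem[Grafakos(2014)]{grafakos2014} L.~Grafakos. \emph{Classical Fourier Analysis}, third edition. Springer, 2014.
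\bibitem[Haagerup and de~la Harpe(1992)]{haagerup1992} U.~Haagerup and P.~de~la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. \emph{Proceedings of the AMS}, 115, 1992.
\bibitem[Hazan and Kale(2012)]{hazan2012} E.~Hazan and S.~Kale. Projection-free online learning. \emph{ICML}, 2012.
\bibitem[Hazan et~al.(2010)]{hkw2010} E.~Hazan, S.~Kale, and M.~K. Warmuth. On-line variance minimization in $O(n^2)$ per trial? \emph{COLT} (open problem), 2010.
\bibitem[Herbster and Warmuth(1998)]{herbster1998} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem[Hirschman(1952)]{hirschman1952} I.~I. Hirschman. A convexity theorem for certain groups of transformations. \emph{Journal d'Analyse Math\'ematique}, 2, 1952.
\bibitem[Oja(1982)]{oja1982} E.~Oja. A simplified neuron model as a principal component analyzer. \emph{Journal of Mathematical Biology}, 15, 1982.
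\bibitem[Orabona and P\'al(2015)]{orabona2015} F.~Orabona and D.~P\'al. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv preprint, 2015.
\bibitem[Simchowitz et~al.(2018)]{simchowitz2018} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem[Sinha(2026)]{sinha2026} M.~Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
\bibitem[Sutter et~al.(2017)]{sutter2017} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Communications in Mathematical Physics}, 352, 2017.
\bibitem[Tsuda et~al.(2005)]{tsuda2005} K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6, 2005.
\bibitem[Warmuth and Kuzmin(2006)]{warmuth2006} M.~K. Warmuth and D.~Kuzmin. Online variance minimization. \emph{COLT}, 2006.
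\bibitem[Warmuth and Kuzmin(2008)]{warmuth2008} M.~K. Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{JMLR}, 9, 2008.
\bibitem[Weibel et~al.(2026)]{weibel2026} J.~Weibel, P.~Gaillard, W.~Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\end{thebibliography}
\end{document}
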